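# The exact accuracy–confidence tradeoff in distributed optimization under heavy-tailed communication noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networked nodes that minimize a sum of heterogeneous strongly convex costs while observing their neighbors' iterates in additive noise. We determine how reliable any method can be at a given speed of convergence. If the error is eventually at most $\varepsilon_t\propto t^{-\gamma/2}$, $0<\gamma<1$, then the best possible probability of a fixed-size error at time $t$ is $\exp(-(\Gamma+o(1))\sum_{s<t}\varepsilon_s^2)$. Here $\Gamma$ is the minimum cut of the network when each arc is weighted by the Fisher information of its noise. The lower bound covers all methods, for a class of noise laws that includes Gaussian, Cauchy and symmetric stable noise. It is attained by an explicit method that does not know the noise law and needs neither symmetry nor any moment. We deduce that $t^{-1/2}$ is the optimal rate for the squared error among guarantees that are logarithmic in the confidence level. We also deduce that mean squared error $O(1/t)$ forces polynomially decaying failure probabilities, even under Gaussian noise. Finally, we prove that the nonlinear gradient method of Vukovic, Jakovetic, Bajovic and Kar, previously known to reach a neighborhood of the solution, converges exactly and attains the optimal high-probability rate.

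## 1 Introduction

In consensus-based optimization, each node of a network holds a private cost and an estimate of the minimizer of the total cost. It improves the estimate by observing those of its neighbors. Over wireless links the observations are noisy, and in dense deployments the noise can be heavy-tailed [2].

Vukovic, Jakovetic, Bajovic and Kar [1] introduced a two-time-scale gradient method with a bounded nonlinearity for this setting. For symmetric noise with a finite first moment, they bounded its mean squared error (MSE) by a constant plus a decaying term. Their design balances noise suppression against information flow. With finite-variance noise, two-time-scale methods converge exactly, but their analyses stop at MSE $O(t^{-1/2})$ [3, 4]. This raises the question of which limitations belong to these methods and which belong to the problem.

We answer it by finding the tradeoff that all methods obey. Let $d_t$ be the largest distance from a node's iterate to the solution at time $t$.

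1. **The exact tradeoff (Theorem 1).** Among methods with $\limsup d_t/\varepsilon_t\le1$ almost surely (a.s.), the best worst-case decay of $\mathbb P(d_t>\eta)$ is
$$\exp\Big(-(\Gamma+o(1))\sum_{s<t}\varepsilon_s^2\Big).$$
If all links have noise density $p$, then $\Gamma$ is twice the edge connectivity times the Fisher information of $p$. The tails of $p$ play no further role. Neither do the spectral gap, the dimension, the condition number or the distances between the local minimizers.
2. **Fast methods are unreliable (Theorem 2).** Every method with MSE $O(1/t)$ has $\mathbb P(d_t>\eta)\ge t^{-K}$ for some $K$, on every instance.
3. **The method of [1] has no error floor (Theorem 3).** It converges exactly, with sub-Gaussian deviations. For every consensus step-size exponent $\delta\in[3/4,1)$, it attains the optimal tradeoff up to a constant factor in the exponent.
4. **Optimal high-probability rates (Theorem 4).** Consider guarantees of the form "$d_t^2\le Kt^{-\gamma}\log^\kappa(2/q)$ with probability $1-q$, for each $t$ and $q$". They are possible for $\gamma<\kappa/(1+\kappa)$ and impossible for $\gamma>\kappa/(1+\kappa)$.

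The reason for the tradeoff is that an iterate is both an answer and a message. As the iterates settle at a common point, they reveal less and less about the costs that led there. The two sides of a cut can then agree on a wrong point, each with a mistaken picture of the other's costs. Only the remaining motion of the iterates can expose the mistake, and accuracy limits that motion.

We now turn to related work. Almost sure convergence under finite-variance link noise was proved in [5]. Heavy-tailed link noise has been studied for consensus [6], distributed estimation [7] and federated learning [8]. Recent high-probability and heavy-tail results for decentralized optimization [9, 10] concern gradient noise. Methods that transmit separately designed signals, such as [11], use a different communication model. To our knowledge, neither a high-probability lower bound over all methods nor an optimal large deviations exponent was known for the model of [1].

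Large deviations of distributed detection over noisy links were analyzed in [12]. Minimum cuts govern error exponents for consensus with link failures [13] and for relaying one bit through a network [14]. The closest analogues of our tradeoff are in bandit problems, where small cumulative regret forces slow identification of the best arm [15] and heavy regret tails [16, 17].

Several ingredients of our proofs come from earlier work. Verification followed by a rare high-power retransmission is used by Kim, Lapidoth and Weissman [18] to send one bit over a Gaussian link with noisy feedback. Local checking comes from self-stabilization [19], and quantized gradient exchange from [20]. The lower bound combines the cut-and-paste argument of communication complexity with a change of measure and Plotkin's averaging. Theorem 3 uses the contraction view of decentralized gradient descent (see, e.g., [21]) and the hyperbolic cosine technique of Pinelis [22].

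**Paper organization.** Section 2 gives the model, and Section 3 describes the new method. Section 4 contains the theorems and their proofs. Section 5 gives examples, and Section 6 concludes.

**Notation.** Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, $[\mathbf v]_\ell$ is the $\ell$-th entry of $\mathbf v$, and $\mathbf e_1$ is the first coordinate vector. We write $u_k\sim v_k$ if $u_k/v_k\to1$, and $u_k\asymp v_k$ if the ratio stays between positive constants. The positive constants $c,K$ may change from line to line. They may depend on the instance, network, noise law and method, but not on time or the confidence level.

## 2 Problem model and assumptions

The nodes of a graph $G=(V,E)$, $V=\{1,\dots,N\}$, seek
$$\mathbf x^\star=\arg\min_{\mathbf x\in\mathbb R^M}\sum_{i=1}^Nf_i(\mathbf x).$$
Only node $i$ knows $f_i$. Its set of neighbors is $\Omega_i$. Each edge gives two arcs, and arc $(i,j)$ carries information from $j$ to $i$. For $S\subset V$, let $\partial S$ be the set of arcs, in both directions, with exactly one end in $S$.

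**Assumption 1 (Network).** $G$ is simple, static and connected, and $N\ge2$.

**Assumption 2 (Costs).** Each $f_i$ is twice continuously differentiable, with $\mu\mathbf I\preceq\nabla^2f_i\preceq L\mathbf I$ for fixed $0<\mu\le L$. We call such a tuple $f=(f_1,\dots,f_N)$ an *instance*.

At time $t=0,1,\dots$, node $i$ holds $\mathbf x_i^t\in\mathbb R^M$ and observes
$$\mathbf y_{ij}^t=\mathbf x_j^t+\boldsymbol\xi_{ij}^t,\qquad j\in\Omega_i. \tag{1}$$
Up to the sign of the noise, this is the information used in [1].

A *method* specifies $\mathbf x_i^t$ as a measurable function of node $i$'s observations before time $t$ and of a shared random seed $U$, independent of the noise. This function may depend on $i,t,f_i,G,\mu,L$ and the noise law, but not on the other costs. Memory and computation are unrestricted. We set
$$d_t=\max_i\|\mathbf x_i^t-\mathbf x^\star\|.$$

**Assumption 3 (Noise).** The variables $[\boldsymbol\xi_{ij}^t]_\ell$ are mutually independent, and those on arc $(i,j)$ have density $p_{ij}$.

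The noise may thus be asymmetric, biased and without moments. We use Huber's definition of Fisher information,
$$I(p)=\sup_\psi\frac{(\int\psi'p)^2}{\int\psi^2p}\in(0,\infty], \tag{2}$$
where $\psi$ ranges over compactly supported $C^1$ functions with $\int\psi^2p>0$. It equals $\int(p')^2/p$ if $p$ has an absolutely continuous version, and is infinite otherwise [23, Chapter 4]. The constant in our main result is
$$\Gamma=\min_{\emptyset\ne S\subsetneq V}\ \sum_{(i,j)\in\partial S}I(p_{ij}).$$

The next assumption is used only for lower bounds. Let $D_p(h)=\int p(u)\log\frac{p(u)}{p(u+h)}\,du$.

**Assumption 4 (Regularity).** Each $p=p_{ij}$ satisfies
$$J(p):=\sup_{h\neq0}\frac{2D_p(h)}{h^2}<\infty,\qquad \lim_{h\to0}\frac{2D_p(h)}{h^2}=I(p).$$

Gaussian noise satisfies Assumption 4. So does every positive density with a Lipschitz logarithm. Indeed, $\Lambda=\log p(\xi+h)-\log p(\xi)$ then satisfies $|\Lambda|\le K|h|$ and $\mathbb Ee^\Lambda=1$. Hence $D_p(h)=\mathbb E[e^\Lambda-1-\Lambda]$, and dominated convergence gives the limit. The bound $D_p(h)\le K|h|$ then gives $J(p)<\infty$. This covers the Cauchy, Student, Laplace and symmetric stable laws, and the noise used in the experiments of [1].

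For a positive sequence $\varepsilon_t$, put
$$R_t=\sum_{s<t}\varepsilon_s^2 .$$
A method is *$\varepsilon$-accurate* if $\limsup_t d_t/\varepsilon_t\le1$ a.s. on every instance. Except in Theorem 2, we take
$$\varepsilon_t=\varepsilon_0(t+1)^{-\gamma/2},\quad 0<\gamma<1,\qquad\text{so that}\quad R_t\sim\frac{\varepsilon_0^2\,t^{1-\gamma}}{1-\gamma}. \tag{3}$$

**Remark 1.** It matters that nodes transmit their iterates, and that accuracy is required at all large times. With a separate signal of constant power, or with only one evaluation time known in advance, the nodes could use ordinary channel coding. Our lower bounds do not concern those models.

## 3 Proposed algorithm

The nodes maintain copies of the transcript of a noiseless computation. They extend and compare the copies through small movements of their iterates, and use larger movements only after detecting an inconsistency. They need their labels, $N$, $L$ and the sequence (3). They need no information about the noise or the size of $\mathbf x^\star$.

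**The reference transcript.** Let $\mathbf v_0=\mathbf 0$. In round $r=1,2,\dots$, each node $i$ in turn rounds the entries of $\nabla f_i(\mathbf v_{r-1})$ to the nearest points of $2^{-r^2}\mathbb Z\cap[-2^{r^2},2^{r^2})$, breaking ties downward. It writes the resulting vector $\mathbf g_{i,r}$ using $2r^2+1$ bits per entry. Then
$$\mathbf v_r=\mathbf v_{r-1}-\frac1{NL}\sum_i\mathbf g_{i,r}. \tag{4}$$
Let $W=W_1W_2\cdots$ be the string of all bits written.

Any finite binary string $w$ can be read in this format. Let $\mathbf v(w)$ be the point that (4) gives after the last complete round in $w$. Each position $\ell$ has an owner $o(\ell)\in V$ that does not depend on the instance. The owner can evaluate the next-bit rule $B_\ell$ on any string of length $\ell-1$, and $W_\ell=B_\ell(W_1\cdots W_{\ell-1})$.

**Stages.** Fix an integer $m\ge1$ with
$$(1-\gamma)(m+5)\ge6,\qquad\gamma(m+5)>4. \tag{5}$$
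Let $Q_k$ be the least power of two exceeding $k^2$. Stage $k\geq1$ consists of $Q_k+(k+2)N$ *slots*, each lasting $n_k=2Q_kk^m$ time steps. It occupies the times $T_{k-1}\le t<T_k$, where $T_0=0$. Its two amplitudes are
$$h_k=\varepsilon_{T_k},\qquad H_k=k^2h_k .$$

Node $i$ enters stage $k$ with a string $w_i$ of length $k-1$. It applies $\mathbf v(\cdot)$ to the first $\lfloor\sqrt{k-1}\rfloor$ bits and projects the result onto the ball of radius $k$ about the origin. This gives its *anchor* $\mathbf z_i$ for the stage. During the stage, its iterate is $\mathbf z_i$ plus a multiple of $\mathbf e_1$, and it uses only the first entries of its observations.

**Bit slots and floods.** In a bit slot of amplitude $h$, a node sends 0 by staying at $\mathbf z_i$. It sends 1 by alternating between $\mathbf z_i+h\mathbf e_1$ and $\mathbf z_i-h\mathbf e_1$, in this order. The receiver splits the slot into $n_k/2$ consecutive pairs and subtracts the second observation of each pair from the first. It reads 1 if more than half of the differences exceed $h$, and 0 otherwise.

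A *flood* consists of $N$ bit slots. Each node starts with a bit. In every slot it sends its bit, and then replaces it by the OR of that bit and the bits it read. If nothing is misread, all nodes end with the OR of the starting bits.

**Comparison slots.** Assign to the elements $u$ of the finite field $\mathbb F_{Q_k}$ distinct nonconstant rows of the Sylvester–Hadamard matrix of order $2Q_k$. Repeat each row $k^m$ times to get $\sigma^u\in\{\pm1\}^{n_k}$. These sequences are balanced and mutually orthogonal. Hence, for $u\ne u'$, the set
$$P_{uu'}=\{\tau:\sigma^u_\tau=1,\ \sigma^{u'}_\tau=-1\}$$
has $n_k/4$ elements.

At step $\tau$ of a comparison slot, a node $i$ that holds symbol $u$ takes the position $\mathbf z_i+h_k\sigma^u_\tau\mathbf e_1$. For each neighbor $j$, it forms *residuals* by subtracting $h_k\sigma^u_\tau$ from its $\tau$-th observation of $j$. It *accepts* $j$ if, for every $u'\ne u$, the empirical distribution functions of the residuals on $P_{uu'}$ and on $P_{u'u}$ differ by at most $h_k/k$ in the supremum norm. Otherwise it *rejects* $j$.

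**Algorithm 1 (stage $k$).**

1. *Extend.* Run a flood of amplitude $h_k$, in which node $o(k)$ starts with $B_k(w_{o(k)})$ and the others with 0. Each node appends its result to its string.
2. *Check.* Run one comparison slot for each $\omega\in\mathbb F_{Q_k}$, in which node $i$ holds the symbol $\sum_{\ell=1}^kw_{i,\ell}\,\omega^{\ell-1}$. Node $i$ raises a flag if it rejects a neighbor in some slot. It also raises a flag if $w_{i,\ell}\ne B_\ell(w_{i,1}\cdots w_{i,\ell-1})$ at some position $\ell\le k$ that it owns.
3. *Alarm.* Flood the flags at amplitude $H_k$.
4. *Repair.* A node that ended step 3 with 1 erases its string. It rebuilds the $k$ bits one at a time as in step 1, using $k$ floods of amplitude $H_k$. A node that ended step 3 with 0 stays at its anchor and keeps its string.

## 4 Convergence analysis

Subsection 4.1 analyzes the components of Algorithm 1. Subsection 4.2 bounds the probability of a false consensus, from above for Algorithm 1 and from below for every method. Subsection 4.3 proves the exact tradeoff. Subsection 4.4 treats the method of [1] and high-probability rates.

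### 4.1 Preliminaries and auxiliary results

Assumptions 1–3 are in force throughout. Write $\mathcal E_k=n_kh_k^2$ and $\bar R_k=R_{T_k}$. Stage $k$ has length of order $k^{m+4}$, so $T_k\asymp k^{m+5}$ and $T_k\sim T_{k-1}$. Consequently $\mathcal E_k\asymp k^{(1-\gamma)(m+5)-3}\asymp\bar R_k/k^3$. Also, step 2 takes a fraction $1-o(1)$ of the stage. With (5), these facts give
$$H_k\to0,\qquad\mathcal E_k\ge ck^3,\qquad n_kH_k^2\asymp k\bar R_k,\qquad Q_k\mathcal E_k\sim\bar R_k-\bar R_{k-1}. \tag{6}$$

**Lemma 1.** $\|\mathbf v(W_1\cdots W_\ell)-\mathbf x^\star\|\le K\exp(-c\ell^{1/3})$.

*Proof.* By (4), $\|\mathbf v_{r-1}\|=O(2^{(r-1)^2})$. Hence $\|\nabla f_i(\mathbf v_{r-1})\|=o(2^{r^2})$, and for large $r$ each rounding error is at most $2^{-r^2}$. For such $r$,
$$\|\mathbf v_r-\mathbf x^\star\|\le(1-\mu/L)\|\mathbf v_{r-1}-\mathbf x^\star\|+\sqrt M\,2^{-r^2}/L .$$
Thus $\mathbf v_r$ converges geometrically. The first $r$ rounds use $O(r^3)$ bits. ∎

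The next two lemmas hold conditionally on any history before the slot. Their constants do not depend on that history, and in particular not on the anchors.

**Lemma 2.** In stage $k$, a bit sent at amplitude $h\le1$ is misread on a given arc with probability at most $\exp(-cn_kh^2)$.

*Proof.* Let $\xi,\xi'$ be independent noise entries on the arc. Choose $A\ge1$ with $\mathbb P(|\xi|\le A)\ge1/2$, and cover $[-A,A]$ by at most $3A/h$ disjoint half-open intervals of length $h$. By Cauchy–Schwarz, $\xi$ and $\xi'$ fall in the same interval with probability at least $h/(12A)$. So $\mathbb P(|\xi-\xi'|<h)\ge h/(12A)$.

The receiver's differences are independent. They are distributed as $\xi-\xi'$ if 0 is sent, and as $2h+\xi-\xi'$ if 1 is sent. Since $\xi-\xi'$ is symmetric, each difference is on the correct side of $h$ with probability at least $1/2+h/(24A)$. Hoeffding's inequality finishes the proof. ∎

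**Lemma 3.** Consider arc $(i,j)$ in a comparison slot of stage $k$.

1. If the two nodes hold the same symbol, then $i$ rejects $j$ with probability at most $4Q_k\exp(-\mathcal E_k/(8k^2))$.
2. Fix $0<I'<I(p_{ij})$. For all large $k$, if the symbols differ, then $i$ accepts $j$ with probability at most $\exp(-I'\mathcal E_k)$.

*Proof.* Write $n=n_k$, $h=h_k$, $p=p_{ij}$, and let $\xi_\tau$ be the first noise entry at step $\tau$.

If the symbols agree, the residuals $[\mathbf z_j]_1+\xi_\tau$ are i.i.d. By the Dvoretzky–Kiefer–Wolfowitz inequality [24], an empirical distribution function of $n'$ samples has uniform error above $x$ with probability at most $2e^{-2n'x^2}$. Take $n'=n/4$ and $x=h/(2k)$. A union bound over fewer than $2Q_k$ sets gives part 1.

Now let $i$ hold $u$ and $j$ hold $u'\ne u$. Apart from the common shift $[\mathbf z_j]_1$, which does not affect the test, the residuals are $\xi_\tau-2h$ on $P_{uu'}$ and $\xi_\tau+2h$ on $P_{u'u}$. By (2), there is a compactly supported $C^1$ function $\psi$ such that $A=\int\psi'p>0$ and $v=\int\psi^2p$ satisfy $A^2/v>I'$. Set
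$$Z=\sum_{\tau\in P_{u'u}}\psi(\xi_\tau+2h)-\sum_{\tau\in P_{uu'}}\psi(\xi_\tau-2h).$$
If $i$ accepts, integration by parts against the two empirical distribution functions gives
$$|Z|\le\frac n4\cdot\frac hk\int|\psi'|=o(nh).$$
On the other hand, $Z$ is a sum of $n/2$ independent bounded terms. Since $h\to0$,
$$\mathbb EZ=(1+o(1))\,nhA,\qquad\operatorname{Var}Z\le(1+o(1))\,nv/2 .$$
Bernstein's inequality bounds the probability of acceptance by
$$\exp\Big(-\frac{(1-o(1))(nhA)^2}{(1+o(1))nv+O(nh)}\Big)=\exp\Big(-(1-o(1))\frac{A^2}{v}\,\mathcal E_k\Big).$$
This proves part 2. ∎

The function $\psi$ occurs only in the proof. This is why the test attains the Fisher information without knowing the density.

### 4.2 The probability of false consensus

Call a string *correct* if it is a prefix of $W$.

**Lemma 4.** For Algorithm 1, the following hold.

1. The probability that some string is incorrect at the end of stage $k$ is at most $Ke^{-ck}$.
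2. For $\ell\le k$, let $\pi_{k,\ell}$ be the probability that some string has an error in its first $\ell$ bits at the end of stage $k$. Then
$$\limsup_k\ \bar R_k^{-1}\log\pi_{k,\lfloor\sqrt k\rfloor}\le-\Gamma .$$

*Proof.* Fix $0<\Gamma'<\Gamma''<\Gamma$. Choose numbers $0<I'_{ij}<I(p_{ij})$ whose sum over every cut is at least $\Gamma''$.

Condition on a history up to the end of step 1 of stage $k$ in which some string is incorrect. We claim that, for large $k$,
$$\mathbb P(\text{no flag}\mid\text{history})\le e^{-\Gamma'(\bar R_k-\bar R_{k-1})}. \tag{7}$$
If all strings are equal, the owner of the first wrong bit raises a flag, and (7) is trivial. Otherwise $S=\{i:w_i=w_1\}$ is a nonempty proper subset of $V$. The ends of each arc in $\partial S$ hold different polynomials of degree less than $k$. Their symbols therefore differ in at least $Q_k-k$ slots.

The history fixes all signals in step 2, and tests on different arcs or in different slots use independent noise. By Lemma 3, they all accept with probability at most $\exp(-\Gamma''(Q_k-k)\mathcal E_k)$. Now (6) gives (7).

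Let $\mathcal L_k$ be the event that some bit is misread in step 3 or 4. By Lemma 2 and (6), for large $k$,
$$\mathbb P(\mathcal L_k)\le Kk\,e^{-ck\bar R_k}\le e^{-\Gamma'\bar R_k}. \tag{8}$$
Outside $\mathcal L_k$ there are two possibilities. If some flag is raised, every node repairs and ends with a correct string. If no flag is raised, no string changes after step 1. So (6), (7) and (8) prove part 1.

For part 2, let $k>\ell$ with $\ell$ large. Outside $\mathcal L_k$, an error in the first $\ell$ bits after stage $k$ requires such an error after stage $k-1$ and no flag in stage $k$. Hence
$$\pi_{k,\ell}\le e^{-\Gamma'(\bar R_k-\bar R_{k-1})}\pi_{k-1,\ell}+e^{-\Gamma'\bar R_k}.$$
Multiplying by $e^{\Gamma'\bar R_k}$ and iterating from $\pi_{\ell,\ell}\le1$, we obtain
$$\pi_{k,\ell}\le\big(e^{\Gamma'\bar R_\ell}+k\big)e^{-\Gamma'\bar R_k}.$$
For $\ell=\lfloor\sqrt k\rfloor$, both $\bar R_\ell$ and $\log k$ are $o(\bar R_k)$. Let $\Gamma'\uparrow\Gamma$. ∎

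We next consider an arbitrary method. Drive its runs on all instances by the same seed and noise, and write $\mathbf x_i^t(g)$ for the iterates on instance $g$. Let $\mathcal F_t$ be generated by $U$ and the noise before time $t$. Define the event
$$\mathcal A_t(g,\mathbf z,\eta)=\{\max_i\|\mathbf x_i^t(g)-\mathbf z\|\le\eta\},$$
and put $D_{ij}(\mathbf v)=\max_\pm\sum_{\ell=1}^MD_{p_{ij}}(\pm[\mathbf v]_\ell)$.

**Lemma 5 (Splicing).** Let $g,g'$ be instances, and let $f$ equal $g$ on $S$ and $g'$ on $V\setminus S$. Let $\boldsymbol\Delta_j^s$ be $\mathcal F_s$-measurable vectors. Suppose that, with probability at least $\theta>0$, the events $\mathcal A_t(g,\mathbf z,\eta)$ and $\mathcal A_t(g',\mathbf z,\eta)$ both occur and
$$\boldsymbol\Delta_j^s=\mathbf x_j^s(g)-\mathbf x_j^s(g')\quad\text{for all }j\text{ and all }s<t. \tag{9}$$
Then
$$-\theta\log\mathbb P(\mathcal A_t(f,\mathbf z,\eta))\le\log2+\sum_{s<t}\sum_{(i,j)\in\partial S}\mathbb E\,D_{ij}(\boldsymbol\Delta_j^s). \tag{10}$$

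*Proof.* Define a modified noise by
$$\hat{\boldsymbol\xi}_{ij}^s=\boldsymbol\xi_{ij}^s+\begin{cases}\boldsymbol\Delta_j^s,&i\in S,\ j\notin S,\\-\boldsymbol\Delta_j^s,&i\notin S,\ j\in S,\\\mathbf 0,&\text{otherwise.}\end{cases}$$
Run the method on $f$ with seed $U$ and noise $\hat{\boldsymbol\xi}$. Suppose (9) holds. We claim that, up to time $t$, the nodes in $S$ reproduce their run on $g$, and the others reproduce their run on $g'$.

This follows by induction on time, because each node has the same cost and observations as in the run it reproduces. Within either side this is immediate. If $i\in S$ and $j\notin S$, node $i$ observes
$$\mathbf x_j^s(g')+\boldsymbol\xi_{ij}^s+\boldsymbol\Delta_j^s=\mathbf x_j^s(g)+\boldsymbol\xi_{ij}^s .$$
The opposite direction is symmetric.

Let $\mathsf P$ be the law of $(U,\boldsymbol\xi^0,\dots,\boldsymbol\xi^{t-1})$, and let $\mathsf Q$ be the corresponding law with $\hat{\boldsymbol\xi}$. Regard $\mathcal A=\mathcal A_t(f,\mathbf z,\eta)$ as a set of seed and noise values. The claim shows that $\mathsf Q(\mathcal A)\ge\theta$.

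Given $\mathcal F_s$, the array $\hat{\boldsymbol\xi}^s$ has a translate of the true noise law. Its relative entropy with respect to that law is at most $\sum_{(i,j)\in\partial S}D_{ij}(\boldsymbol\Delta_j^s)$. The variables $U,\hat{\boldsymbol\xi}^0,\dots,\hat{\boldsymbol\xi}^{s-1}$ are $\mathcal F_s$-measurable. By convexity, conditioning only on them does not increase the expected relative entropy. The chain rule therefore bounds $\mathrm{KL}(\mathsf Q\|\mathsf P)$ by the double sum in (10). Finally, data processing gives
$$\mathrm{KL}(\mathsf Q\|\mathsf P)\ge-\mathsf Q(\mathcal A)\log\mathsf P(\mathcal A)-\log2 .\qquad∎$$

**Remark 2.** For any nonempty $S\subsetneq V$, every instance $f$ is a splice of two instances with a prescribed common minimizer $\mathbf z$. To obtain $g$, subtract the linear function $\langle\sum_i\nabla f_i(\mathbf z),\mathbf x\rangle$ from the cost of one node outside $S$. To obtain $g'$, subtract it instead from the cost of one node inside $S$.

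### 4.3 Main result

**Theorem 1 (Exact accuracy–confidence tradeoff).** Let Assumptions 1–3 hold, let $\varepsilon_t$ be as in (3), and let $\eta>0$.

**(a)** Algorithm 1 is $\varepsilon$-accurate. On every instance it also satisfies $\limsup_t\mathbb E[d_t^2]/\varepsilon_t^2\le1$ and
$$\limsup_{t\to\infty}\frac1{R_t}\log\mathbb P(d_t>\eta)\le-\Gamma .$$

**(b)** Let Assumption 4 hold too, and consider any $\varepsilon$-accurate method. For every $\Gamma'>\Gamma$, there is an instance with quadratic costs on which
$$\limsup_{t\to\infty}\frac1{R_t}\log\mathbb P(d_t>\eta)\ge-\Gamma' .$$
Moreover, for every instance $f$ and every $\mathbf z\in\mathbb R^M$,
$$\liminf_{t\to\infty}\frac1{R_t}\log\mathbb P(\mathcal A_t(f,\mathbf z,\eta))\ge-2\Gamma. \tag{11}$$

Consequently, under Assumptions 1–4,
$$\max_{\varepsilon\text{-accurate methods}}\ \inf_f\ \liminf_{t\to\infty}\frac{-\log\mathbb P(d_t>\eta)}{\sum_{s<t}\varepsilon_s^2}=\Gamma .$$

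By (11), no method can beat Algorithm 1 by more than a factor of two in the exponent, even on a single instance. The exponent also does not depend on $\eta$. On this scale, the best guarantee against a very large error is no stronger than that against a small fixed one.

*Proof of (a).* Let $t$ lie in stage $k$. Suppose that the first $\lfloor\sqrt{k-1}\rfloor$ bits of every string are correct when the stage begins. By Lemma 1, for large $k$ all anchors are then within $K\exp(-ck^{1/6})=o(h_k)$ of $\mathbf x^\star$. Hence $d_t\le2H_k$. Since $R_t\sim\bar R_{k-1}$, Lemma 4 gives, for each $\Gamma'<\Gamma$ and all large $t$,
$$\mathbb P(d_t>2H_k)\le e^{-\Gamma'R_t}. \tag{12}$$
As $H_k\to0$, the asserted tail bound follows.

Call stage $k$ *clean* if it starts with correct strings, no bit is misread in it, and no comparison of equal symbols ends in rejection. By Lemmas 2–4 and (6), it fails to be clean with probability at most $Ke^{-ck}$.

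In a clean stage, the correct bit is appended, no flag is raised, and nobody moves in steps 3 and 4. Every iterate is then within $h_k\le\varepsilon_t$ of its anchor, so $d_t\le(1+o(1))\varepsilon_t$. The Borel–Cantelli lemma proves $\varepsilon$-accuracy.

Finally, the projection of the anchors gives the deterministic bound
$$d_t\le k+H_k+\|\mathbf x^\star\|\le Kk. \tag{13}$$
Therefore $\mathbb Ed_t^2\le(1+o(1))\varepsilon_t^2+Kk^2e^{-ck}=(1+o(1))\varepsilon_t^2$. ∎

*Proof of (b).* Let $S$ attain the minimum in the definition of $\Gamma$. Take $n\ge2$ instances $g^1,\dots,g^n$ with the same minimizer $\mathbf z$. Let $f^{ab}$ equal $g^a$ on $S$ and $g^b$ elsewhere.

Fix $\nu\in(0,1)$. By $\varepsilon$-accuracy, there are finite deterministic radii $r_s$, equal to $(1+\nu)\varepsilon_s$ for all large $s$, such that
$$\mathbb P\big(\|\mathbf x_j^s(g^a)-\mathbf z\|\le r_s\text{ for all }a,j,s\big)\ge1-\nu .$$
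Let $\mathbf u_j^{a,s}$ be the projection of $\mathbf x_j^s(g^a)-\mathbf z$ onto the ball of radius $r_s$ about the origin. Once $r_t\le\eta$, Lemma 5 applies to $f^{ab}$ with $\theta=1-\nu$ and $\boldsymbol\Delta_j^s=\mathbf u_j^{a,s}-\mathbf u_j^{b,s}$.

We have $\|\boldsymbol\Delta_j^s\|\le2r_s\to0$. By Assumption 4, beyond a deterministic time,
$$D_{ij}(\boldsymbol\Delta_j^s)\le\tfrac{1+\nu}2I(p_{ij})\|\boldsymbol\Delta_j^s\|^2 .$$
The finitely many earlier terms are bounded because $J(p_{ij})<\infty$. Thus
$$-(1-\nu)\log\mathbb P(\mathcal A_t(f^{ab},\mathbf z,\eta))\le K+\frac{1+\nu}2\sum_{s<t}\sum_{(i,j)\in\partial S}I(p_{ij})\,\mathbb E\|\mathbf u_j^{a,s}-\mathbf u_j^{b,s}\|^2. \tag{14}$$

Any vectors $\mathbf u^1,\dots,\mathbf u^n$ of norm at most $r$ satisfy
$$\sum_{a\ne b}\|\mathbf u^a-\mathbf u^b\|^2=2n\sum_a\|\mathbf u^a\|^2-2\Big\|\sum_a\mathbf u^a\Big\|^2\le2n^2r^2 .$$
So the average of the right side of (14) over the $n(n-1)$ ordered pairs is at most
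$$K+(1+\nu)^3\frac n{n-1}\,\Gamma R_t. \tag{15}$$

To prove (11), take $n=2$ and the instances of Remark 2, so that $f^{12}=f$. The right side of (14) is symmetric in $a,b$, and hence is bounded by (15). Let $t\to\infty$ and then $\nu\to0$.

For the first assertion, take $\mathbf z=\mathbf 0$ and $g_i^a(\mathbf x)=\frac\mu2\|\mathbf x-\mathbf c_i^a\|^2$. Set $\mathbf c_i^a=3aN\eta\,\mathbf e_1$ at one fixed node of $S$, and $\mathbf c_i^a=-3aN\eta\,\mathbf e_1$ at one fixed node outside $S$. Set $\mathbf c_i^a=\mathbf 0$ at all other nodes. Each $g^a$ has minimizer $\mathbf 0$, whereas $f^{ab}$ has minimizer $3(a-b)\eta\,\mathbf e_1$. For $a\ne b$, the event $\mathcal A_t(f^{ab},\mathbf 0,\eta)$ therefore implies $d_t>\eta$ on $f^{ab}$.

For each large $t$, some pair $a\ne b$ makes the right side of (14) at most (15). One pair does so for infinitely many $t$. It remains to choose $n$ and $\nu$ with $\frac{(1+\nu)^3n}{(1-\nu)(n-1)}\Gamma\le\Gamma'$. ∎

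A tradeoff of the same order follows from any MSE guarantee.

**Theorem 2 (The cost of a small MSE).** Let Assumptions 1–4 hold, and let $\varepsilon_t\to0$ be any positive sequence. Suppose a method satisfies $\sup_t\mathbb E[d_t^2]/\varepsilon_t^2<\infty$ on each instance. Then, for every instance and every $\eta>0$, there is $K$ such that
$$\mathbb P(d_t>\eta)\ge e^{-KR_t}\quad\text{for all large }t .$$
In particular, $\varepsilon_t^2=1/(t+1)$ forces $\mathbb P(d_t>\eta)\ge t^{-K}$ for some $K$ and all large $t$.

*Proof.* Choose $\mathbf z$ at distance $3\eta$ from $\mathbf x^\star$, any nonempty $S\subsetneq V$, and $g,g'$ as in Remark 2. Define $\boldsymbol\Delta_j^s$ by (9). Chebyshev's inequality allows $\theta=1/2$ in Lemma 5 for large $t$. Since $g$ and $g'$ have the same minimizer,
$$\mathbb ED_{ij}(\boldsymbol\Delta_j^s)\le\tfrac12J(p_{ij})\,\mathbb E\|\boldsymbol\Delta_j^s\|^2\le K\varepsilon_s^2 .$$
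Apply (10), using $R_t\ge\varepsilon_0^2$ to absorb $\log2$. ∎

### 4.4 Optimal high-probability rates

In our notation, the method of [1] starts from deterministic points and iterates
$$\mathbf x_i^{t+1}=\mathbf x_i^t-\beta_t\sum_{j\in\Omega_i}\Psi(\mathbf x_i^t-\mathbf y_{ij}^t)-\alpha_t\nabla f_i(\mathbf x_i^t),\qquad\alpha_t=\frac a{t+1},\quad\beta_t=\frac b{(t+1)^\delta}. \tag{16}$$
Here $a,b>0$, $1/2<\delta<1$, and $\Psi$ acts entrywise.

**Theorem 3 (Exact convergence of (16)).** Let Assumptions 1–3 hold with a common symmetric density $p$. Let $\Psi$ be odd, nondecreasing, bounded and differentiable, with bounded derivative and $\int\Psi'p>0$. Then $d_t\to0$ a.s. and in mean square. If also $a\mu\ge1/2$, then for all $t\ge0$ and $q\in(0,1)$,
$$\mathbb P\left(d_t^2>\frac K{(t+1)^{2-2\delta}}+\frac{K\log(2/q)}{(t+1)^{2\delta-1}}\right)\le q. \tag{17}$$

The conditions on $p$ and $\Psi$ follow from those in [1], and no moment is required. For $\delta\ge3/4$ and $\gamma=2-2\delta$, (17) gives MSE $O(t^{-\gamma})$ and $\mathbb P(d_t>\eta)\le Ke^{-ct^{1-\gamma}}$. Under Assumption 4, Theorem 2 shows that no method can improve either power of $t$ without worsening the other.

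*Proof.* Let $\varphi(u)=\int\Psi(u+w)p(w)\,dw$. This function is odd, and $\varphi'(u)=\int\Psi'(w)p(w-u)\,dw$ is even, nonnegative and bounded, with $\varphi'(0)>0$. The derivative is continuous because translation is continuous in $L^1$.

Stack the iterates into $\mathbf x^t$, and put $\boldsymbol\theta^\star=\mathbf 1\otimes\mathbf x^\star$ and $F(\mathbf x)=\sum_if_i(\mathbf x_i)$. Let $\mathbf L_\varphi(\mathbf x)$ have blocks $\sum_{j\in\Omega_i}\varphi(\mathbf x_i-\mathbf x_j)$. As in [1],
$$\mathbf x^{t+1}=\Phi_t(\mathbf x^t)+\beta_t\boldsymbol\zeta^t,\qquad\Phi_t(\mathbf x)=\mathbf x-\beta_t\mathbf L_\varphi(\mathbf x)-\alpha_t\nabla F(\mathbf x),$$
where $\mathbb E[\boldsymbol\zeta^t\mid\mathcal F_t]=\mathbf 0$ and $\|\boldsymbol\zeta^t\|\le A$ for a constant $A$.

The Jacobian of $\mathbf L_\varphi$ is a symmetric Laplacian with bounded nonnegative weights. For $t\ge t_0$, with $t_0$ large, the Jacobian of $\Phi_t$ is therefore symmetric with spectrum in $[0,1-\mu\alpha_t]$. So $\Phi_t$ is $(1-\mu\alpha_t)$-Lipschitz. The iterates up to any fixed time are bounded by a deterministic constant.

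We use Chung's lemma [25] in the following form. If $u_t\ge0$ and $u_{t+1}\le(1-\frac c{t+1})u_t+O(t^{-1-r})$ with $0<r<c$, then $u_t=O(t^{-r})$.

*The noiseless trajectory.* The map $\mathbf L_\varphi$ sends $\mathcal V=\{\mathbf x:\sum_i\mathbf x_i=\mathbf 0\}$ into itself. Its derivative at zero is $\varphi'(0)\,\mathbf L\otimes\mathbf I$, where $\mathbf L$ is the graph Laplacian, and this is invertible on $\mathcal V$. Also $\nabla F(\boldsymbol\theta^\star)\in\mathcal V$. The inverse function theorem gives a $C^1$ curve $\mathbf w(\rho)$, defined near $\rho=0$, with
$$\mathbf w(0)=\mathbf 0,\qquad\mathbf L_\varphi(\mathbf w(\rho))=-\rho\,\nabla F(\boldsymbol\theta^\star).$$
Enlarge $t_0$ if necessary, and set $\boldsymbol\theta^t=\boldsymbol\theta^\star+\mathbf w(\alpha_t/\beta_t)$ for $t\ge t_0$. Then $\|\boldsymbol\theta^t-\boldsymbol\theta^\star\|=O(t^{\delta-1})$ and $\|\boldsymbol\theta^{t+1}-\boldsymbol\theta^t\|=O(t^{\delta-2})$. Furthermore,
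$$\|\Phi_t(\boldsymbol\theta^t)-\boldsymbol\theta^t\|=\alpha_t\|\nabla F(\boldsymbol\theta^t)-\nabla F(\boldsymbol\theta^\star)\|=O(t^{\delta-2}).$$
Define $\mathbf u^{t_0}=\boldsymbol\theta^{t_0}$ and $\mathbf u^{t+1}=\Phi_t(\mathbf u^t)$. It follows that
$$\|\mathbf u^{t+1}-\boldsymbol\theta^{t+1}\|\le(1-\mu\alpha_t)\|\mathbf u^t-\boldsymbol\theta^t\|+O(t^{\delta-2}). \tag{18}$$

*The fluctuations.* For a fixed vector $\mathbf v$ and a centered random vector $\boldsymbol\zeta$ with $\|\boldsymbol\zeta\|\le r$,
$$\mathbb E\cosh\|\mathbf v+\boldsymbol\zeta\|\le\cosh\|\mathbf v\|\cosh r\le e^{r^2/2}\cosh\|\mathbf v\|. \tag{19}$$
To see this, note that $s\mapsto\cosh\sqrt s$ is increasing and convex, and that $\|\mathbf v+\boldsymbol\zeta\|^2\le\|\mathbf v\|^2+r^2+2\langle\mathbf v,\boldsymbol\zeta\rangle$. The last expression lies between $(\|\mathbf v\|-r)^2$ and $(\|\mathbf v\|+r)^2$, and its mean is their midpoint. Bounding the convex function by its chord gives (19).

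Let $V_{t_0}>0$ be a deterministic upper bound on $\|\mathbf x^{t_0}-\mathbf u^{t_0}\|^2$, and define
$$V_{t+1}=(1-\mu\alpha_t)^2V_t+A^2\beta_t^2. \tag{20}$$
Apply (19) conditionally on $\mathcal F_t$ and use the Lipschitz bound on $\Phi_t$. Induction gives $\mathbb E\cosh(\lambda\|\mathbf x^t-\mathbf u^t\|)\le e^{\lambda^2V_t/2}$ for all $\lambda\ge0$. Hence
$$\mathbb P\big(\|\mathbf x^t-\mathbf u^t\|^2>2V_t\log(2/q)\big)\le q. \tag{21}$$

For every $a>0$, Chung's lemma with a small enough $r$, applied to (18) and (20), shows that $\|\mathbf u^t-\boldsymbol\theta^\star\|$ and $V_t$ decay at least as fast as a negative power of $t$. With (21), this proves convergence in mean square and a.s. If $a\mu\ge1/2$, then $a\mu>1-\delta$ and $2a\mu>2\delta-1$. In that case $\|\mathbf u^t-\boldsymbol\theta^\star\|=O(t^{\delta-1})$ and $V_t=O(t^{1-2\delta})$, which gives (17). ∎

Say that a method has *high-probability rate* $(\gamma,\kappa)$ if, for each instance, there is $K$ such that
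$$\mathbb P\big(d_t^2>K(t+1)^{-\gamma}\log^\kappa(2/q)\big)\le q\qquad\text{for all }t\ge0,\ q\in(0,1). \tag{22}$$

**Theorem 4 (Optimal high-probability rate).** Let Assumptions 1–4 hold, and let $\gamma,\kappa>0$.

1. If $\gamma>\kappa/(1+\kappa)$, no method has rate $(\gamma,\kappa)$.
2. If $\gamma<\kappa/(1+\kappa)$, Algorithm 1 with suitable parameters has rate $(\gamma,\kappa)$.
3. In the setting of Theorem 3, method (16) with $\delta=3/4$ and $a\mu\ge1/2$ has the boundary rate $(1/2,1)$.

*Proof.* For part 1, we may decrease $\gamma$ so that $\kappa/(1+\kappa)<\gamma<1$. Integrating (22) gives $\mathbb Ed_t^2\le K(t+1)^{-\gamma}$. Theorem 2 and (22) then yield, for large $t$,
$$\exp(-Kt^{1-\gamma})\le\mathbb P(d_t>1)\le2\exp(-ct^{\gamma/\kappa}).$$
This forces $\gamma/\kappa\le1-\gamma$, a contradiction.

For part 2, run Algorithm 1 with exponent $\gamma_0=\kappa/(1+\kappa)$ in (3) and (5). Take $m$ so large that $k^4=O((t+1)^{\gamma_0-\gamma})$ throughout stage $k$. Then $H_k^2=O((t+1)^{-\gamma})$. For large $t$, (12) therefore proves (22) whenever $q\ge\exp(-ct^{1-\gamma_0})$. For smaller $q$, the identity $\kappa(1-\gamma_0)=\gamma_0$ gives
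$$(t+1)^{-\gamma}\log^\kappa(2/q)\ge ct^{\gamma_0-\gamma}\ge ck^4,$$
and (22) follows from (13). The bound (13) also covers the finitely many remaining times.

Part 3 is (17) with $\delta=3/4$. ∎

## 5 Examples

**Example 1 (Topology).** Suppose all arcs have density $p$. Then $\Gamma=2I(p)$ on every tree, $\Gamma=4I(p)$ on every ring, and $\Gamma=2(N-1)I(p)$ on the complete graph. A long ring has twice the exponent of a star, although its spectral gap is much smaller. Adding a link never decreases $\Gamma$, however noisy the link is.

**Example 2 (Tails).** Gaussian noise of variance $v$ has $I(p)=1/v$, and standard Cauchy noise has $I(p)=1/2$. Cauchy links thus allow exactly the same tradeoff as Gaussian links of variance 2. The experiments in [1] use $p(w)=\frac{\beta-1}{2(1+|w|)^\beta}$, for which
$$I(p)=\beta^2(\beta-1)\int_0^\infty(1+w)^{-\beta-2}\,dw=\frac{\beta^2(\beta-1)}{\beta+1}.$$
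At their value $\beta=2.05$, the variance is infinite and $I(p)\approx1.45$. These links allow a better exponent than standard Gaussian links.

## 6 Conclusion

When nodes communicate through noisy copies of their iterates, the best attainable reliability is determined by their cumulative squared error and by a minimum cut of Fisher informations. Heavy tails, asymmetry and ignorance of the noise law carry no further cost in this exponent. The rate $t^{-1/2}$ is optimal among guarantees that are logarithmic in the confidence level, and under symmetric noise the simple method of [1] attains it.

Theorem 1 is asymptotic, and we have not tried to shorten the transient of Algorithm 1. Two questions remain open here: the exact polynomial decay of the failure probability at MSE $O(1/t)$, and whether a recursion as simple as (16) can attain the constant $\Gamma$.
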